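# Samplable noise for noise-contrastive estimation: Sharp classical and quantum limits in a black-box overcomplete model

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-contrastive estimation needs noise that is close to the data and cheap to sample. We determine the best noise under the sampling constraint, to exponential order in the error, for a class of overcomplete two-layer models. The first layer consists of $k$ folded Reed–Solomon filters over a finite field, followed by random black-box nonlinearities. The second layer is arbitrary. Cost is the number of training points and black-box evaluations, and may be as large as $\exp(\kappa k/\ln k)$ for a small constant $\kappa$. On a classical computer, the optimal noise is a mixture of complete ICA distributions. On a quantum computer, it is a sum of squares of low-degree polynomials in the first-layer features. For the ICA models in this class, restricted to a black-box support, we then find the exact degree of overcompleteness up to which the normalization constant can be estimated from data. Below it, noise-contrastive estimation succeeds with polynomially many evaluations. Above it, every estimator within the budget fails. The main tool is a quantum lower bound, which also gives the exact limit of the Yamakawa–Zhandry algorithm and of decoded quantum interferometry in this oracle model.

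## 1 Introduction

The main open choice in noise-contrastive estimation (NCE; Gutmann & Hyvärinen, 2010) is the noise. We study here how good the noise can be when it has to be generated with limited resources.

**The basic problem.** Data with distribution $p_d$ are modeled by $\ln p_m=\ln p_m^0+c$, where $p_m^0$ is unnormalized and $c$ is a free parameter. NCE fits the model by logistic regression between $T$ data points and $T$ points from a noise distribution $p_n$. When $c$ is the only parameter, Theorem 3 of Gutmann and Hyvärinen gives the asymptotic variance $\Sigma/T$, where

$$
\Sigma=\frac1{\mathcal I}-2,\qquad \mathcal I=\sum_{\mathbf x}\frac{p_d(\mathbf x)\,p_n(\mathbf x)}{p_d(\mathbf x)+p_n(\mathbf x)}. \tag{1}
$$

They ask three things of the noise: easy sampling, an explicit density, and a small error. The problem is to minimize the error subject to the first two requirements.

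Earlier work treats the requirements separately. Chehab et al. (2022) optimize the variance with no computational constraint. Lee et al. (2023) show that one convenient choice, Gaussian noise, can give an error that is exponential in the dimension. Such a result leaves open whether a better generator, for instance one trained on the data (Gao et al., 2020), would remove the difficulty. To decide this, one needs a bound that holds for all generators.

We prove such a bound, and match it, for overcomplete models whose nonlinearities are black boxes. The setting has two restrictions. The filters come from a specific error-correcting code, and we count data points and evaluations rather than arithmetic operations. In return, the results are sharp, need no complexity assumption, and cover quantum as well as classical computers.

Section 2 defines the models, characterizes the noise that can be generated, and derives the optimal choice. Section 3 specializes to ICA and compares NCE with all other estimators. Section 4 concludes. All proofs are in the appendix.

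## 2 Samplable noise

### 2.1 Definition of the model and the generators

Fix $R\in(0,1)$, a finite alphabet $\mathcal A$, and a distribution $\pi$ on $\mathcal A$ whose smallest probability is $\pi_0>0$. We also write $\pi$ for its product distributions. Asymptotic statements refer to $k\to\infty$. A quantity is *negligible* if it is at most $e^{-\Omega(k\ln k)}$.

Let $t=\lfloor Rk\rfloor$ and $n=tk$. Take a prime $q$ with $k^2+1<q\le 2k^2+2$ and a primitive element $\gamma$ of $\mathbb F_q$. The data space is $\mathcal X=\mathbb F_q^n$. We read $\mathbf x\in\mathcal X$ as a polynomial of degree less than $n$ and define $k$ linear filters

$$
B_i\mathbf x=\big(\mathbf x(\gamma^{(i-1)k}),\dots,\mathbf x(\gamma^{ik-1})\big)\in U=\mathbb F_q^k,\qquad i=1,\dots,k. \tag{2}
$$

Put $M=|U|\ge k^{2k}$. By interpolation, any $t$ filters form a complete system, that is, a bijection from $\mathcal X$ to $U^t$. The whole system is thus overcomplete by a factor of about $1/R$.

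Each filter is followed by a nonlinearity $a_i:U\to\mathcal A$, which we call a *table*. All table entries are drawn independently from $\pi$. The *features* of $\mathbf x$ are $s_i(\mathbf x)=a_i(B_i\mathbf x)$. A pair $(i,u)$ is a *cell*, and the cells of $\mathbf x$ are the $k$ pairs $(i,B_i\mathbf x)$.

The second layer is any known function $W:\mathcal A^k\to[0,\infty)$, scaled so that $\mathrm E_\pi W=1$. The model is

$$
p_W(\mathbf x)=\frac{W(\mathbf s(\mathbf x))}{Z},\qquad Z=\sum_{\mathbf x}W(\mathbf s(\mathbf x)). \tag{3}
$$

The event $Z=0$ has negligible probability and is ignored. Throughout Section 2, $p_d=p_W$.

A *generator with budget $Q$* receives at most $Q$ independent training points from $p_d$, makes at most $Q$ queries to the tables, and returns a point $\mathbf y\in\mathcal X$. All other computation is free. A classical query reads one cell. A quantum query applies $|i,u,z\rangle\mapsto|i,u,z+a_i(u)\rangle$, with $\mathcal A$ viewed as a cyclic group.

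The noise distribution $p_n$ is the law of $\mathbf y$ given the tables and the training points. The training points are separate from the data to which NCE is then applied. This definition covers Markov chains, annealing, and noise from a preliminary model fitted within the budget.

### 2.2 Connection to coding theory

The map $\mathbf x\mapsto(B_1\mathbf x,\dots,B_k\mathbf x)$ is a folded Reed–Solomon code. A generator can prescribe the cells of its output in any $t$ filters. The next lemma shows that the cells it has examined can cover substantially more than $t$ filters for only a few points. It is a form of the list-recovery theorem of Guruswami and Rudra (2008).

**Lemma 1** (List recovery)**.** *For every $\varepsilon>0$ there is $C$ such that the following holds for large $k$. Given any set of at most $\ell$ cells, where $2\le\ell\le e^{k/C}$, at most $\ell^{C\ln k}$ points have $(R+\varepsilon)k$ or more of their cells in the set.*

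Yamakawa and Zhandry (2024) used this property to show that a point with prescribed features is hard to find classically. They also showed that a quantum computer finds one when the rate $R$ is high enough. We will use the same property to bound what a quantum computer can do.

### 2.3 Properties of the generators

We describe noise by the law of its feature vector, written as a density with respect to $\pi$. A function on $\mathcal A^k$ has *degree at most $d$* if it is a sum of functions of at most $d$ features each. Define

$$
\begin{aligned}
\mathcal C_d&=\operatorname{conv}\{\,\mathbf 1\{\mathbf s_J=\mathbf v\}/\pi(\mathbf v):\ |J|\le d,\ \mathbf v\in\mathcal A^J\,\},\\
\mathcal Q_d&=\operatorname{conv}\{\,|\phi|^2:\ \deg\phi\le d,\ \mathrm E_\pi|\phi|^2=1\,\}.
\end{aligned} \tag{4}
$$

Each result below has a classical and a quantum version. We write $\mathcal N=\mathcal C_{t-1}$ in the classical version and $\mathcal N=\mathcal Q_{t-1}$ in the quantum one.

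**Theorem 1** (Attainable noise)**.** *For large $k$ and every $\rho\in\mathcal N$, there is a generator with no training data and at most $k^3$ queries for which*

$$
\mathrm E\sum_{\mathbf x}\Big|p_n(\mathbf x)-\frac{\rho(\mathbf s(\mathbf x))}{|\mathcal X|}\Big|
$$

*is negligible, uniformly in $\rho$.*

Up to a negligible error, this noise has an explicit density that takes $k$ queries to evaluate. Each density that generates $\mathcal C_{t-1}$ gives a complete ICA distribution, since it makes the outputs of $t$ of the filters independent.

The next theorem is the main result. It says that a nearly exponential budget gives essentially nothing more.

**Theorem 2** (No other noise)**.** *For every $\eta>0$ there is $\kappa>0$ such that the following holds for large $k$ and every $W$. For each generator with budget at most $\exp(\kappa k/\ln k)$, there is $\rho\in\mathcal N$ with*

$$
\mathrm P\big(\mathbf y\text{ is not a training point and }\mathbf s(\mathbf y)=\mathbf s\big)\le e^{\eta k}\rho(\mathbf s)\,\pi(\mathbf s)\quad\text{for all }\mathbf s\in\mathcal A^k. \tag{5}
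$$

*The probability is over the tables, the training points and the generator.*

The budget is far larger than $k$, so the generator can read all features of very many points. The usual bound of the degree by the number of queries therefore says nothing here. The degree in (5) is set by the dimension of the data space, and it does not grow with the budget.

### 2.4 Choice of the noise distribution

The two theorems reduce the choice of the noise to a concave maximization in which neither the filters nor the tables appear:

$$
\mathcal I^\star=\max_{\rho\in\mathcal N}\ \mathrm E_\pi\frac{W\rho}{W+\rho}, \tag{6}
$$

where $0/0=0$.

**Corollary 1** (Optimal noise)**.** *Let $\Sigma$ be the variance in Eq. (1).*

*(a) For the generator of Theorem 1 with a maximizer of (6), $\Sigma+2=(1+o(1))/\mathcal I^\star$ with probability $1-o(1)$.*

*(b) For every $\eta>0$ there is $\kappa>0$ such that every generator with budget at most $\exp(\kappa k/\ln k)$ has $\Sigma+2\ge e^{-\eta k}/\mathcal I^\star$ with probability $1-o(1)$.*

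Gutmann and Hyvärinen list ICA distributions among the convenient choices of noise. For the models (3), no classical generator within the budget improves on the best mixture of them by an exponential factor, whatever the second layer is.

Corollary 1 concerns NCE only. In model (3), $Z$ is close to $|\mathcal X|$ for most tables, so $c$ could simply be guessed. We next make $c$ truly unknown and allow any estimator.

## 3 Application to overcomplete ICA

### 3.1 Data and unnormalized model

Fix a nonconstant function $w:\mathcal A\to[0,\infty)$ with $\mathrm E_\pi w=1$, and let $W(\mathbf s)=\prod_i w(s_i)$. We restrict the model to a support given by a further black box, the *window* $\omega:\mathcal X\to\{0,1\}$:

$$
p_m^0(\mathbf x)=\omega(\mathbf x)\prod_{i=1}^k w\big(a_i(B_i\mathbf x)\big). \tag{7}
$$

A window is *admissible* if it retains at least one third of the mass of $p_W$. The data now follow $p_d=e^{c^\star}p_m^0$. An estimator of $c^\star$ receives data and may query both the tables and the window.

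### 3.2 Results

Define the classical and quantum thresholds

$$
R_{\rm cl}=1-\min w,\qquad R_{\rm qu}=1-\big(\mathrm E_\pi\sqrt w\big)^2, \tag{8}
$$

and let $R^\star$ be the one that corresponds to the type of computer.

**Theorem 3** (Sharp thresholds)**.**

*(a) Let $R>R^\star$ and $\delta\in(0,1)$. For all tables outside a set of probability $o(1)$ and all admissible windows, NCE with $T=O(\delta^{-2})$ data points and $O(k^3T)$ queries gives $|\hat c-c^\star|\le\delta$ with probability at least $0.9$.*

*(b) Let $R<R^\star$. There are $\kappa>0$ and a random admissible window, depending on the tables, with the following property. Every estimator that uses at most $\exp(\kappa k/\ln k)$ data points and queries has $|\hat c-c^\star|>1/4$ with probability at least $1/2-o(1)$.*

Thus, away from the threshold itself, NCE normalizes these models with polynomially many evaluations whenever any method does. Annealing, bridging and learned proposals cannot extend the range.

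We always have $R_{\rm qu}<R_{\rm cl}$. For example, take uniform features $s_i=\pm1$ and $w(s)=e^{\beta s}/\cosh\beta$ with $\beta>0$. Then

$$
R_{\rm cl}=\tanh\beta,\qquad R_{\rm qu}=\tfrac12\big(1-1/\cosh\beta\big).
$$

At $\beta=1$, the largest tractable overcompleteness is about $1.3$ with classical queries and about $5.7$ with quantum queries. With quantum queries, a twice overcomplete model is tractable at every $\beta$.

### 3.3 Consequence for quantum optimization

Let $\mathcal A=\{0,1\}$ and $\pi(1)=r$, and consider the task of finding a point with many features equal to one. This is the folded, black-box form of optimal polynomial intersection (Jordan et al., 2025). Put

$$
\sigma^\star=\Big(\sqrt{R(1-r)}+\sqrt{r(1-R)}\Big)^2\ \text{ if }R<1-r,\qquad \sigma^\star=1\ \text{ otherwise}.
$$

**Corollary 2** (Optimality of the semicircle law)**.** *If $\sigma<\sigma^\star$, polynomially many quantum queries find a point with at least $\sigma k$ ones with probability $1-o(1)$. If $\sigma>\sigma^\star$, there is $\kappa>0$ such that every quantum algorithm with at most $\exp(\kappa k/\ln k)$ queries succeeds with probability $e^{-\Omega(k)}$.*

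The value $\sigma^\star$ is the semicircle law of decoded quantum interferometry at relative decoding radius $R$. In particular, for balanced tables, the Yamakawa–Zhandry problem of making all features equal to one is hard for quantum computers at every rate below $1/2$.

## 4 Conclusion

For a class of overcomplete black-box models, we characterized the noise that can be generated and found the best choice for NCE to exponential order. For the ICA models with a black-box support, NCE reaches the exact threshold up to which the normalization constant can be estimated at all.

The results do not cover real-valued filters, smooth nonlinearities, or the threshold point $R=R^\star$. They bound evaluations and not running time. In particular, our quantum generator uses a decoder that need not be efficient.

Several ingredients come from earlier work. The quantum generator is the reduction of Regev (2009), as developed by Chen et al. (2022), Yamakawa and Zhandry (2024), Jordan et al. (2025), and Chailloux and Tillich (2025). The classical half of Theorem 2 follows the argument of Yamakawa and Zhandry. Classical oracle bounds for approximate versions of their problem are given by Kramer et al. (2026) and Sun and Wootters (2026). The two cones behind Eq. (4) also characterize query complexity in expectation (Kaniewski et al., 2015), where the degree is the number of queries. Our quantum lower bound uses the recording method of Zhandry (2019).

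To our knowledge, the quantum half of Theorem 2, its progress measure, the converse in Corollary 2, and the consequences for estimation are new.

## Appendix: Proofs

A function $\phi$ of independent variables has the orthogonal decomposition $\phi=\sum_J\phi_J$, where $\phi_J$ depends only on the variables in $J$ and has mean zero in each of them. Its degree is at most $d$ exactly when $\phi_J=0$ for all $|J|>d$.

Every density on $\mathcal A^k$ is bounded by $\pi_0^{-k}$. A negligible quantity stays negligible when it is multiplied by $e^{O(k)}$ or raised to a fixed positive power.

### A.1 Proof of Lemma 1

We follow the interpolation argument of Guruswami and Rudra. Choose $\delta>0$ with $(R+\varepsilon)(1-\delta)\ge(1+\delta)^2R$, and put

$$
h=\lceil\ln\ell/\ln(1+\delta)\rceil,\qquad m=\lceil h/\delta\rceil,\qquad \Delta=m(1+\delta)^2n .
$$

If $C$ is large, then $h\le\delta k$.

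A cell specifies values at $k$ consecutive powers of $\gamma$. Each run of $h$ of these values, preceded by its first evaluation point, is a point of $\mathbb F_q^{h+1}$. The given cells yield at most $\ell k$ such points.

We seek a nonzero polynomial $P(z,Y_1,\dots,Y_h)$ that vanishes to order $m$ at all these points and has weighted degree less than $\Delta$, where $z$ has weight $1$ and each $Y_j$ has weight $n$. The number of available monomials is at least the volume of the corresponding simplex,

$$
\frac{\Delta^{h+1}}{(h+1)!\,n^h}=\frac{n\,m^{h+1}(1+\delta)^{2(h+1)}}{(h+1)!}.
$$

The number of linear conditions is at most

$$
\ell k\binom{m+h}{h+1}\le\frac{\ell k\,m^{h+1}(1+\delta)^{h+1}}{(h+1)!}.
$$

Since $n\ge k$ and $(1+\delta)^{h+1}>\ell$, such a $P$ exists.

Suppose that $\mathbf x$ has at least $(R+\varepsilon)k$ cells in the set. The polynomial $P(z,\mathbf x(z),\dots,\mathbf x(\gamma^{h-1}z))$ has degree less than $\Delta$. It has at least $m(R+\varepsilon)k(k-h+1)\ge\Delta$ zeros counted with multiplicity, so it vanishes identically.

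The polynomial $E=z^{q-1}-\gamma$ is irreducible over $\mathbb F_q$ (Guruswami & Rudra, 2008). After dividing by a power of $E$, we may assume that $E$ does not divide $P$. In the field $\mathbb F_q[z]/(E)$ we have $\mathbf x(\gamma z)=\mathbf x(z)^q$. Hence $\mathbf x$ is a root of $P(z,Y,Y^q,\dots,Y^{q^{h-1}})$.

The total degree of $P$ in the $Y_j$ is $O(k)$, which is less than $q$. So this polynomial in $Y$ is nonzero and has degree less than $q^h$. Distinct points have distinct residues because $n<q-1$. There are therefore at most $q^h\le\ell^{C\ln k}$ such points. ∎

### A.2 Three auxiliary lemmas

**Lemma 2** (Averaging)**.** *For $f:\mathcal A^k\to\mathbb R$, the average of $f(\mathbf s(\mathbf x))$ over $\mathcal X$ has mean $\mathrm E_\pi f$ and variance at most $(k/M)\max f^2$.*

*Proof.* Each $\mathbf s(\mathbf x)$ has law $\pi$. Points with no common cell have independent features, and two independent uniform points share a cell with probability at most $k/M$. ∎

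Let $\hat\pi_i$ be the empirical distribution of table $i$. By Chebyshev's inequality, outside an event of negligible probability, the quantities $|Z/|\mathcal X|-1|$, $\max p_W$ and $\max_{i,v}|\hat\pi_i(v)-\pi(v)|$ are all negligible. We call such tables *typical*.

**Lemma 3** (Training data)**.** *Let $T\le e^k$ and $\varepsilon>0$. Up to negligible total variation, the tables and $T$ points from $p_W$ can be produced as follows. Draw the points uniformly, fill the cells of each with an independent vector from $W\pi$, and fill all other cells independently from $\pi$. Outside an event of negligible probability, no two of the points share a cell, and every other point has fewer than $(R+\varepsilon)k$ of its cells among theirs.*

*Proof.* For typical tables, $p_W\le2\pi_0^{-k}/|\mathcal X|$. Two of the data points therefore share a cell with probability at most $4\pi_0^{-2k}T^2k/M$, which is negligible. When no cell is shared, the ratio of the described joint density to the true one is $(Z/|\mathcal X|)^T$. For typical tables this differs negligibly from one. This proves the total variation bound and the claim about shared cells.

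For the last claim, take the points uniform and let $A=\lceil(R+\varepsilon)k\rceil$. Fix $\mathbf x$, a set of $A$ filters, and an assignment of these filters to training points. A uniform point differs from $\mathbf x$ but agrees with it on $j$ given filters with probability at most $M^{-j}$; for $j\ge t$ the event is impossible. A union bound gives

$$
M^t\,2^k\,T^A\,M^{-A}\le 2^ke^{k^2}M^{-\varepsilon k},
$$

which is negligible. ∎

**Lemma 4** (Lowering the degree)**.** *Let $d+j\le k$. Every member of $\mathcal C_{d+j}$ is pointwise at most $\binom kj\pi_0^{-j}$ times a member of $\mathcal C_d$. The same holds for $\mathcal Q_{d+j}$ and $\mathcal Q_d$.*

*Proof.* It suffices to treat the generating densities. For $\mathcal C_{d+j}$, drop up to $j$ of the conditions.

For $\mathcal Q_{d+j}$, assign to each set $J$ with $|J|\le d+j$ a set $I$ of size $j$ such that $|J\setminus I|\le d$. Let $\phi^I$ be the sum of the components $\phi_J$ assigned to $I$. Then

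$$
|\phi(\mathbf s)|^2\le\binom kj\sum_I|\phi^I(\mathbf s)|^2\le\binom kj\pi_0^{-j}\sum_I\sum_{\mathbf v\in\mathcal A^I}\pi(\mathbf v)\,|\phi^I(\mathbf v,\mathbf s_{I^c})|^2 .
$$

Each function $\phi^I(\mathbf v,\cdot)$ has degree at most $d$. The double sum has mean $\sum_I\mathrm E_\pi|\phi^I|^2=1$, so it belongs to $\mathcal Q_d$. ∎

### A.3 Proof of Theorem 1

A mixture is generated by first choosing a component, so we treat the generating densities in (4).

**Classical case.** Given $(J,\mathbf v)$, draw uniform elements $u_i\in U$ until $a_i(u_i)=v_i$, for each $i\in J$, with at most $k^2$ attempts each. For typical tables the probability of failure is negligible. Return a uniform solution of $B_i\mathbf x=u_i$, $i\in J$. Given success, the output has probability

$$
\frac{\mathbf 1\{\mathbf s_J(\mathbf x)=\mathbf v\}}{|\mathcal X|\prod_{i\in J}\hat\pi_i(v_i)} .
$$

Replacing $\hat\pi_i$ by $\pi$ causes a negligible error.

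**Quantum case.** Let $\rho=|\phi|^2$ with $\deg\phi\le t-1$. We identify states with functions in $L^2$ of the uniform measure.

*Step 1: preparing a state on $U^k$.* Put $\Psi(u_1,\dots,u_k)=\phi(a_1(u_1),\dots,a_k(u_k))$. Start from $\sum_{\mathbf s}\phi(\mathbf s)\sqrt{\pi(\mathbf s)}\,|\mathbf s\rangle$. Controlled on $s_i$, prepare the uniform superposition over $a_i^{-1}(s_i)$ by exact amplitude amplification (Brassard et al., 2002), tuned to the success probability $\pi(s_i)$. Then erase $s_i$ with one query.

Each amplification uses a constant number of queries and has error $O(|\hat\pi_i(s_i)-\pi(s_i)|)$. For typical tables, $O(k)$ queries thus prepare $\Psi$ with negligible error.

*Step 2: restricting the state to $\mathcal X$.* Let $\Gamma$ denote restriction to the code, so that $(\Gamma\Psi)(\mathbf x)=\phi(\mathbf s(\mathbf x))$. The support of a character of $U^k$ is the set of its nontrivial components. Only characters with support of size at most $t-1$ occur in $\Psi$. Call such a character *good* if no other such character has the same restriction, and *bad* otherwise.

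Distinct good characters restrict to distinct characters of $\mathcal X$, so $\Gamma$ is an isometry on their span. Extend it to an isometry $V$ that sends the orthogonal complement to a separate failure space. The generator applies $V$, which needs no queries, and measures. On failure it returns a fixed point.

*Step 3: few characters are bad.* Let $\xi$ be uniform among the characters with support $J$, where $|J|\le t-1$. Suppose it has the same restriction as a different character with support $J'$, where $|J'|\le t-1$. Their quotient is a nontrivial character that is supported in $J\cup J'$ and trivial on the code.

Because any $t$ filters are complete, this requires $|J\cup J'|>t$, and there are fewer than $M^{|J\cup J'|-t}$ such quotients. Each of them determines $\xi$ on $J\setminus J'$. The probability of this event is therefore at most

$$
M^{|J\cup J'|-t}(M-1)^{-|J\setminus J'|}\le 2/M .
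$$

Summing over $J'$, at most a fraction $2^{k+1}/M$ of the characters with any given support are bad.

*Step 4: the error.* The law of each table is invariant under permutations of $U$. Invariance under translations makes the Fourier coefficients of $\Psi$ pairwise orthogonal as random variables. Invariance under invertible linear maps makes their second moments depend only on the support. As $\mathrm E\|\Psi\|^2=1$, the bad part of $\Psi$ satisfies

$$
\mathrm E\|\Gamma\Psi_{\rm bad}\|^2=\mathrm E\|\Psi_{\rm bad}\|^2\le2^{k+1}/M .
$$

Since $V\Psi-\Gamma\Psi=V\Psi_{\rm bad}-\Gamma\Psi_{\rm bad}$, the final state differs negligibly from $\Gamma\Psi$ in mean square. The theorem follows from $\big\||f|^2-|g|^2\big\|_1\le\|f-g\|\,(\|f\|+\|g\|)$ and the Cauchy–Schwarz inequality. ∎

### A.4 Proof of Theorem 2

Fix a small $\varepsilon>0$ and let $A=\lceil(R+\varepsilon)k\rceil$. We use the description in Lemma 3 and discard its exceptional event. Condition on the training points and on the entries in the set $F$ of their cells. The remaining entries are independent with law $\pi$.

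Call a point *new* if it is not a training point. Every new point has fewer than $A$ cells in $F$. By Lemma 1, for any set of at most $3kQ$ cells, at most

$$
L=(3kQ)^{C\ln k}
$$

points have $A$ or more cells in that set.

**Classical case.** At the cost of $k$ more queries, the generator reads all cells of its output. Regard the cells in $F$ as known from the start. A new point becomes *critical* when the number of its known cells reaches $A$. At most $L$ points ever become critical, and a new output is one of them.

List the critical points in order of appearance, breaking ties by a fixed rule. When the $j$-th appears, exactly $A$ of its features are known, and the others are independent with law $\pi$ given the history. The joint probability that it appears and has feature vector $\mathbf s$ is thus at most $\rho_j(\mathbf s)\pi(\mathbf s)$, for some $\rho_j\in\mathcal C_A$. Summing over $j$ and averaging over the conditioning bounds the left side of (5) by $L\rho'(\mathbf s)\pi(\mathbf s)$, with $\rho'\in\mathcal C_A$.

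**Quantum case.** Fix $g:\mathcal A^k\to[0,\infty)$ and put $\lambda=\max_{\rho\in\mathcal Q_{A+1}}\mathrm E_\pi[g\rho]$. We show that

$$
\mathrm E\big[g(\mathbf s(\mathbf y))\,\mathbf 1\{\mathbf y\text{ new}\}\big]\le(Q+1)^2L\,\lambda. \tag{9}
$$

*The state.* Defer all measurements. View the state $\psi$ as a vector-valued function of the entries outside $F$, with the $L^2(\pi)$ norm, and decompose it as $\psi=\sum_D\psi_D$ over sets $D$ of cells. Initially only $D=\emptyset$ occurs. Operations that make no query preserve $D$. The query operator $O$ can change $D$ only at the queried cell. Hence $|D|\le Q$ throughout.

*The operators.* For a new point $\mathbf x$, let $P_{\mathbf x}^{j}$ project onto the components for which exactly $j$ cells of $\mathbf x$ lie in $D\cup F$. Let $H_{\mathbf x}=\sum_{j>A}P_{\mathbf x}^j$. Let $G_{\mathbf x}$ be multiplication by $\sqrt{g(\mathbf s(\mathbf x))}$. For each value of the tables this is a scalar, so $G_{\mathbf x}$ commutes with every step of the generator, including the queries.

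We first note that

$$
\|G_{\mathbf x}\chi\|^2\le\lambda\|\chi\|^2\quad\text{whenever }\chi=\sum_{j\le A+1}P^j_{\mathbf x}\chi . \tag{10}
$$

To see this, suppose that the cells of $\mathbf x$ in $F$ have indices $J$ and entries $\mathbf v$. Fix a coordinate of $\chi$ and all entries outside the cells of $\mathbf x$. What remains is a function of $\mathbf s_{J^c}$ of degree at most $A+1-|J|$. Multiplying it by $\mathbf 1\{\mathbf s_J=\mathbf v\}/\sqrt{\pi(\mathbf v)}$ gives a function on $\mathcal A^k$ of degree at most $A+1$, with the same norm and the same $g$-weighted norm. The definition of $\lambda$ applies to this function. Summing over coordinates and averaging gives (10).

*The progress measure.* With sums running over new points, define

$$
\Phi(\psi)=\Big(\sum_{\mathbf x}\|G_{\mathbf x}H_{\mathbf x}\psi\|^2\Big)^{1/2}.
$$

Initially $\Phi=0$, and only queries can change it. A query changes the count $j$ by at most one, so

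$$
[H_{\mathbf x},O]=P_{\mathbf x}^{A+1}OP_{\mathbf x}^{A}-P_{\mathbf x}^{A}OP_{\mathbf x}^{A+1}.
$$

The two terms have orthogonal ranges, and (10) applies to their sum. Therefore

$$
\sum_{\mathbf x}\|G_{\mathbf x}[H_{\mathbf x},O]\psi\|^2\le\lambda\sum_{\mathbf x}\big(\|P^A_{\mathbf x}\psi\|^2+\|P^{A+1}_{\mathbf x}\psi\|^2\big)\le\lambda L .
$$

The last step holds because each $\|\psi_D\|^2$ is counted only for points with at least $A$ cells in $D\cup F$, and there are at most $L$ of these.

Now $G_{\mathbf x}H_{\mathbf x}O\psi=OG_{\mathbf x}H_{\mathbf x}\psi+G_{\mathbf x}[H_{\mathbf x},O]\psi$. By the triangle inequality, each query increases $\Phi$ by at most $\sqrt{\lambda L}$.

*The output.* Let $N_{\mathbf x}$ be the mutually orthogonal projectors of the output measurement. They commute with $G_{\mathbf x}$ and $H_{\mathbf x}$. Split the final state as $H_{\mathbf x}\psi+(1-H_{\mathbf x})\psi$ and apply (10) to the second part. This gives

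$$
\Big(\sum_{\mathbf x}\|G_{\mathbf x}N_{\mathbf x}\psi\|^2\Big)^{1/2}\le\Phi(\psi)+\Big(\lambda\sum_{\mathbf x}\|N_{\mathbf x}\psi\|^2\Big)^{1/2}\le Q\sqrt{\lambda L}+\sqrt\lambda .
$$

The square of the left side is the expectation in (9), which proves that bound. It remains true after averaging over the conditioning, since $\lambda$ does not depend on it.

*From test functions to a density.* Consider the vectors on $\mathcal A^k$ that are pointwise at most $(Q+1)^2L\,\rho'\pi$ for some $\rho'\in\mathcal Q_{A+1}$. They form a closed convex set that is also closed downward. Any vector outside this set is therefore separated from it by a nonnegative $g$. By (9), the vector of probabilities in (5) lies in the set.

**End of the proof.** In both cases, Lemma 4 lowers the degree to $t-1$, with $j\le\varepsilon k+4$. Choose $\varepsilon$ so that the resulting factor is at most $e^{\eta k/3}$. Then choose $\kappa$ so that $(Q+1)^2L\le e^{\eta k/3}$.

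The negligible error from Lemma 3 is smaller than $\pi(\mathbf s)\ge\pi_0^k$. It is absorbed by averaging the density with the constant $1\in\mathcal N$, which costs a factor of two. ∎

### A.5 Proof of Corollary 1

The function $m(u,v)=uv/(u+v)$ is concave, homogeneous of degree one, increasing, and 1-Lipschitz in each argument. Taking $\rho=1$ shows that $\mathcal I^\star\ge\pi_0^k/2$, so negligible terms are $o(\mathcal I^\star)$.

(a) By Theorem 1 and Markov's inequality, with probability $1-o(1)$ the quantity $\mathcal I$ differs negligibly from the average of $m(W(\mathbf s(\mathbf x)),\rho(\mathbf s(\mathbf x)))$ over $\mathcal X$. By Lemma 2, this average differs negligibly from $\mathcal I^\star$, again with probability $1-o(1)$.

(b) The training points contribute at most $Q\max p_W$ to $\mathcal I$, which is negligible for typical tables. Group the other points by their feature vector $\mathbf s$. The expected $p_d$-mass of a group is at most $W(\mathbf s)\pi(\mathbf s)$ plus a negligible term. Concavity, homogeneity, and Theorem 2 with $\eta/2$ give

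$$
\mathrm E\,\mathcal I\le\sum_{\mathbf s}\pi(\mathbf s)\,m\big(W(\mathbf s),e^{\eta k/2}\rho(\mathbf s)\big)+o(\mathcal I^\star)\le2e^{\eta k/2}\,\mathcal I^\star .
$$

Markov's inequality completes the proof. ∎

### A.6 Proof of Theorem 3

**Lemma 5** (Product densities)**.** *Let $W(\mathbf s)=\prod_iw(s_i)$. If $R>R^\star$, some $\rho\in\mathcal N$ has $\mathrm E_\pi|\rho-W|\le e^{-\Omega(k)}$. If $R<R^\star$, there are $\zeta>0$ and, for large $k$, a set $S\subset\mathcal A^k$ such that*

$$
\mathrm E_\pi[W\mathbf 1_{S^c}]\le e^{-\zeta k},\qquad \mathrm E_\pi[\rho\mathbf 1_S]\le e^{-\zeta k}\ \text{ for all }\rho\in\mathcal N .
$$

*Proof, classical case.* We can write $w\pi=(1-R_{\rm cl})\pi+R_{\rm cl}\,\nu$ for a distribution $\nu$. Hence $W$ is a mixture of densities $\mathbf 1\{\mathbf s_J=\mathbf v\}/\pi(\mathbf v)$ in which $|J|$ is binomial with parameters $k$ and $R_{\rm cl}$. If $R>R_{\rm cl}$, condition on $|J|\le t-1$.

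If $R<R_{\rm cl}$, let $v_0$ minimize $w$, and choose $\theta$ strictly between $(1-R_{\rm cl})\pi(v_0)$ and $(1-R)\pi(v_0)$. Let $S$ be the event that at most $\theta k$ features equal $v_0$. Under $W\pi$, the expected number is $(1-R_{\rm cl})\pi(v_0)k$. Under each generating density of $\mathcal C_{t-1}$, at least $(1-R)k$ features are independent with law $\pi$. Hoeffding's inequality gives both bounds.

*Proof, quantum case.* Put $\mu=\mathrm E_\pi\sqrt w$, so that $R_{\rm qu}=1-\mu^2$. The component of $\sqrt W$ on $J$ has squared norm $R_{\rm qu}^{|J|}(1-R_{\rm qu})^{k-|J|}$. If $R>R_{\rm qu}$, truncate $\sqrt W$ to degree $t-1$, normalize, and square.

If $R<R_{\rm qu}$, choose $R'$ strictly between them and let

$$
S=\Big\{\mathbf s:\ W(\mathbf s)>0,\ \ \sum_i\big(1-\mu/\sqrt{w(s_i)}\big)\ge R'k\Big\}. \tag{11}
$$

Under $W\pi$ the summands are independent and bounded, with mean $R_{\rm qu}$. This gives the first bound.

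For the second, put $\tau=R/R'$. Let $K$ be the Markov operator that keeps each feature with probability $\tau$ and otherwise redraws it from $\pi$. It is self-adjoint and multiplies the component on $J$ by $\tau^{|J|}$. The projector $\Pi$ onto degree at most $t-1$ therefore satisfies $\Pi\preceq\tau^{-Rk}K$. On $S$,

$$
\frac{(K\sqrt W)(\mathbf s)}{\sqrt{W(\mathbf s)}}=\prod_i\Big(\tau+(1-\tau)\frac{\mu}{\sqrt{w(s_i)}}\Big)\le e^{-(1-\tau)R'k}.
$$

Since $K$ has a nonnegative kernel, the Schur test gives $\|\mathbf 1_SK\mathbf 1_S\|\le e^{-(R'-R)k}$. Thus every unit vector $\phi$ of degree at most $t-1$ satisfies

$$
\mathrm E_\pi[\mathbf 1_S|\phi|^2]\le\|\mathbf 1_S\Pi\mathbf 1_S\|\le\exp\big(-k\,[R'-R-R\ln(R'/R)]\big).
$$

The bracket is positive. ∎

**Part (a).** Use the generator of Theorem 1 with the density from Lemma 5. For all tables outside a set of probability $o(1)$, the noise is within $o(1)$ of $p_W$ in total variation, and $Z/|\mathcal X|=1+o(1)$. We use $W(\mathbf s(\cdot))/|\mathcal X|$ as the noise density in the NCE objective. With probability $1-o(1)$ it is positive at all $T$ noise points.

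Let $N$ be the number of noise points inside the window, and put $z=e^c|\mathcal X|$. The objective is proportional to

$$
T\ln\frac z{1+z}+N\ln\frac1{1+z},
$$

which is maximized at $z=T/N$.

If the window retains the mass $\theta\ge1/3$, then $c^\star=-\ln(\theta Z)$. Hence $\hat c-c^\star=\ln(\theta T/N)+o(1)$. Here $N$ is binomial with parameters $T$ and $\theta+o(1)$, uniformly over windows. Chebyshev's inequality gives the claim.

**Part (b).** Take $S$ and $\zeta$ from Lemma 5, and let $\mathcal S=\{\mathbf x:\mathbf s(\mathbf x)\in S\}$. Toss a fair coin to choose between two cases.

- In case 0, $\omega\equiv1$.
- In case 1, $\omega$ consists of independent fair bits on $\mathcal S$ and equals one elsewhere.

With probability $1-o(1)$, the tables are typical and $p_W(\mathcal S^c)\le e^{-\zeta k/2}$. For such tables, the retained mass $\theta$ in case 1 has variance at most $\max p_W$. So $\theta=\frac12+O(e^{-\zeta k/2})$ with probability $1-o(1)$, and the two values of $c^\star$ differ by $\ln2+o(1)$. We replace an inadmissible window by $\omega\equiv1$, which changes probabilities by $o(1)$. It remains to show that the cases cannot be distinguished.

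*The data.* Compare case 1 with a modified experiment: draw $T\le Q$ points $\mathbf x_j$ from $p_W$, draw $\omega$ as in case 1, and then reset $\omega$ to one at these points. With probability $1-o(1)$, the points are distinct, they lie in $\mathcal S$, and $\theta=\frac12+O(e^{-\zeta k/2})$ still holds. On this event, the joint densities given the tables are

$$
\mathrm P(\omega)\prod_j\frac{\omega(\mathbf x_j)\,p_W(\mathbf x_j)}{\theta}\ \ \text{ in case 1},\qquad \mathrm P(\omega)\prod_j2\,\omega(\mathbf x_j)\,p_W(\mathbf x_j)\ \ \text{ in the modified experiment}.
$$

Their ratio is $(2\theta)^T=1+o(1)$, so the two experiments are within $o(1)$ in total variation. The modified experiment can be coupled with case 0 so that the tables and data are identical. The windows then differ only at new points of $\mathcal S$.

*The queries.* Run the estimator in case 0, stop it just before its $j$-th query, and measure the point at which it queries the window, if any. Since $\omega\equiv1$ can be simulated for free, this is a generator with budget $Q$. By Theorem 2 with $\eta=\zeta/2$ and Lemma 5, it returns a new point of $\mathcal S$ with probability at most $e^{-\zeta k/2}$.

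A classical estimator therefore sees a difference between the windows with probability at most $Qe^{-\zeta k/2}$. For a quantum estimator we use the hybrid argument of Bennett et al. (1997): the final states differ in norm by at most twice the sum, over the queries, of the norm of the part of the case-0 state that queries a changed location. The expectation of this bound is at most $2Qe^{-\zeta k/4}$.

Both quantities tend to zero. Since $\ln2>1/2$, an estimate cannot be within $1/4$ of both values of $c^\star$, and the error probability is at least $1/2-o(1)$. ∎

### A.7 Proof of Corollary 2

For $\sigma\in(r,1)$, let $w(1)=\sigma/r$ and $w(0)=(1-\sigma)/(1-r)$. Under $W\pi$, each feature equals one with probability $\sigma$, and

$$
R_{\rm qu}=\sin^2\big(\arcsin\sqrt\sigma-\arcsin\sqrt r\big).
$$

This is less than $R$ for $\sigma<\sigma^\star$ and greater than $R$ for $\sigma>\sigma^\star$.

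For the first claim, apply Lemma 5 and Theorem 1 with a parameter strictly between $\max(\sigma,r)$ and $\sigma^\star$.

For the second claim, we may assume $\sigma<1$. The sum in (11) increases with the fraction of ones and equals $R_{\rm qu}k$ at the fraction $\sigma$. So $S$ contains every vector with at least $\sigma k$ ones. Theorem 2, with no training data and $\eta=\zeta/2$, bounds the success probability by $e^{-\zeta k/2}$. ∎

## References

Bennett, C., Bernstein, E., Brassard, G., & Vazirani, U. (1997). Strengths and weaknesses of quantum computing. *SIAM Journal on Computing*, *26*, 1510–1523.

Brassard, G., Høyer, P., Mosca, M., & Tapp, A. (2002). Quantum amplitude amplification and estimation. *Contemporary Mathematics*, *305*, 53–74.

Chailloux, A., & Tillich, J.-P. (2025). Quantum advantage from soft decoders. *Proc. ACM Symposium on Theory of Computing.*

Chehab, O., Gramfort, A., & Hyvärinen, A. (2022). The optimal noise in noise-contrastive learning is not what you think. *Proc. Conf. on Uncertainty in Artificial Intelligence.*

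Chen, Y., Liu, Q., & Zhandry, M. (2022). Quantum algorithms for variants of average-case lattice problems via filtering. *Proc. Eurocrypt.*

Gao, R., Nijkamp, E., Kingma, D., Xu, Z., Dai, A., & Wu, Y. (2020). Flow contrastive estimation of energy-based models. *Proc. Conf. on Computer Vision and Pattern Recognition.*

Guruswami, V., & Rudra, A. (2008). Explicit codes achieving list decoding capacity: Error-correction with optimal redundancy. *IEEE Transactions on Information Theory*, *54*, 135–150.

Gutmann, M., & Hyvärinen, A. (2010). Noise-contrastive estimation: A new estimation principle for unnormalized statistical models. *Proc. Int. Conf. on Artificial Intelligence and Statistics.*

Jordan, S., Shutty, N., Wootters, M., et al. (2025). Optimization by decoded quantum interferometry. *Nature*, *646*.

Kaniewski, J., Lee, T., & de Wolf, R. (2015). Query complexity in expectation. *Proc. Int. Colloquium on Automata, Languages and Programming.*

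Kramer, M., Gil-Fuster, E., Jones, B., Eisert, J., & Schreiber, F. (2026). A provable quantum advantage for approximate optimization via decoded quantum interferometry. arXiv:2610.02145.

Lee, H., Pabbaraju, C., Sevekari, A., & Risteski, A. (2023). Pitfalls of Gaussians as a noise distribution in NCE. *Proc. Int. Conf. on Learning Representations.*

Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, *56*(6).

Sun, Y., & Wootters, M. (2026). Improved local leakage resilience of Shamir secret sharing and worst-case optimal polynomial intersection. arXiv:2610.12357.

Yamakawa, T., & Zhandry, M. (2024). Verifiable quantum advantage without structure. *Journal of the ACM*, *71*(3).

Zhandry, M. (2019). How to record quantum queries, and applications to quantum indifferentiability. *Proc. Crypto.*
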